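# A Short Primal Proof That a Nonlinear Evolution Equation Solves Total Variation Estimation Problems in 1-D

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pollak, Willsky, and Huang proved that a region-merging evolution equation computes the Euclidean projection of a one-dimensional (1-D) signal with $N$ samples onto a total variation ball, using $O(N\log N)$ arithmetic operations and $O(N)$ memory. We give a short, self-contained proof of this theorem and of its penalized and distance-constrained versions. The proof shows that the estimate stays the same when the data are evolved and the regularization weight is reduced accordingly. It rests on a perturbation of a single sample and one summation by parts. It uses no subgradients, dual variables, or optimality criteria, and no assumption that the data are in general position.**

***Index Terms*—Estimation, fused lasso, nonlinear diffusion, region merging, SIDE, total variation.**

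## I. Introduction

The main theorem of Pollak, Willsky, and Huang [13, Prop. 5] identifies a nonlinear diffusion with a statistical estimator. A 1-D discrete signal with total variation (TV) at most $\nu$ is observed in white Gaussian noise. The theorem states that its maximum likelihood (ML) estimate is unique, that it is obtained by evolving the observation until its TV falls to $\nu$, and that this takes $O(N\log N)$ time and $O(N)$ memory.

This result and its equivalent penalized form have several proofs. The one in [13] integrates a differential inequality, which is derived from four lemmas on partial sums and local averages. In [3] and [17], the diffusion and the regularization problem are solved separately and the solutions are compared. In [8, Prop. 2], subgradient equations and the inverse of a tridiagonal matrix show that regions of the estimate never split. This leads to the path algorithm of [9] and has a dual counterpart in [18, Lemma 1].

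The shortest earlier argument that we know constructs a dual certificate; see [4], [10, Sec. 5], and [12, Prop. 8] for related treatments. One first establishes an optimality criterion involving auxiliary variables in $[-1,1]$. One then produces such variables for the velocity of the evolution, including at positions inside each flat region. Finally, one averages them over time and checks that the average fits the final signal.

Our proof dispenses with these three steps. Instead of certifying a candidate, we change the problem, without changing its solutions, until it becomes trivial. Moving a single sample shows that a minimizer respects the order of adjacent data values. Among signals that respect this order, TV is linear, so part of the penalty can be absorbed into the data. The resulting displacement of the data is exactly the evolution.

The ingredients have precedents. It is known that 1-D TV denoising neither creates nor reverses jumps; see [2], [6], and [12, Th. 2]. The closest work on TV is Overgaard's [12], which obtains this fact from the Lewy–Stampacchia inequality and then proves a semigroup law by averaging dual variables. Linearizing a penalty on an order cone is standard for the sorted $\ell^1$ norm [1] and the clustered lasso [11], and a related chain of reductions is used in [7] to project onto a sorted $\ell^1$ ball. The heap algorithm below is that of [13], with simplified bookkeeping. Our contribution is the observation that this linearization, repeated between merges, proves the optimality theorem by itself.

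Section II illustrates the argument, and Section III fixes notation. Section IV contains the core of the proof. Section V deduces the three estimation results of [13], including their complexity bounds, and Section VI concludes.

## II. An Example in 1-D

The evolution defined below carries the signal $(0,6,2,8)$ to $(1,4,4,7)$ at time 1 and to $(2,4,4,6)$ at time 2. Consider the three functionals

$$\|(0,6,2,8)-\mathbf x\|^2+4\,\mathrm{TV}(\mathbf x),$$
$$\|(1,4,4,7)-\mathbf x\|^2+2\,\mathrm{TV}(\mathbf x),$$
$$\|(2,4,4,6)-\mathbf x\|^2 .$$

By Proposition 2 below, the minimizers of the first two satisfy $x_1\le x_2\ge x_3\le x_4$. On this set, $\mathrm{TV}(\mathbf x)=-x_1+2x_2-2x_3+x_4$, and the two functionals differ by the constant 22. The minimizers of the last two satisfy $x_1\le x_2=x_3\le x_4$. On that set, $\mathrm{TV}(\mathbf x)=x_4-x_1$, and they differ by the constant 10. All three therefore have the same minimizer, which can be read off from the third.

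## III. Background, Notation, and Definitions

### A. Notation in 1-D

Signals are vectors in $\mathbb R^N$, with the Euclidean inner product and norm, and

$$\mathrm{TV}(\mathbf x)=\sum_{k=1}^{N-1}|x_{k+1}-x_k| .$$

A *region* of a signal $\mathbf a$ is a maximal interval of indexes on which $\mathbf a$ is constant. Consecutive regions are separated by an *edge*. Number the regions $1,\dots,p$ from left to right, and let $m_i$ and $\mu_i$ be the length and the value of region $i$. Put

$$s_i=\operatorname{sgn}(\mu_{i+1}-\mu_i)\ \ (0<i<p),\qquad s_0=s_p=0,\qquad d_i=s_i-s_{i-1}.$$

The *velocity* $\mathbf v(\mathbf a)$ is the signal equal to $d_i/m_i$ on region $i$. The *order cone* of $\mathbf a$ is

$$C(\mathbf a)=\{\mathbf x:\ x_k<x_l\ \Rightarrow\ a_k<a_l\ \text{ whenever } |k-l|=1\}.$$

Thus $\mathbf x\in C(\mathbf a)$ if every edge of $\mathbf x$ is an edge of $\mathbf a$ with the same sign. Clearly, $\mathbf a\in C(\mathbf a)$, and $\mathbf b\in C(\mathbf a)$ implies $C(\mathbf b)\subseteq C(\mathbf a)$.

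### B. The SIDE in 1-D

The stabilized inverse diffusion equation (SIDE) studied in [13], a member of the family introduced in [14], is

$$\dot{\mathbf u}(t)=\mathbf v(\mathbf u(t)),\qquad \mathbf u(0)=\mathbf u^0. \tag{1}$$

The signal moves with constant velocity until one or more edges shrink to zero height. At this *hitting time*, the regions concerned merge, and the motion continues with the velocity of the new signal. Each hitting time removes an edge, so there are at most $N-1$ of them. This defines a continuous, piecewise affine path for all $t\ge0$.

A *step* is a closed, bounded time interval with no hitting time in its interior. If a step of length $\tau$ carries $\mathbf a$ to $\mathbf b$, then

$$\mathbf b=\mathbf a+\tau\,\mathbf v(\mathbf a)\in C(\mathbf a), \tag{2}$$

because the velocity is constant on each region and an edge cannot change sign without first vanishing.

## IV. Basic Properties of the 1-D SIDE

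We first show that TV is linear on an order cone.

*Proposition 1:* If $\mathbf x\in C(\mathbf a)$, then $\mathrm{TV}(\mathbf x)=-\langle \mathbf v(\mathbf a),\mathbf x\rangle$.

*Proof:* The signal $\mathbf x$ has a constant value $\xi_i$ on region $i$ of $\mathbf a$, and

$$\mathrm{TV}(\mathbf x)=\sum_{i=1}^{p-1}s_i(\xi_{i+1}-\xi_i)=-\sum_{i=1}^{p}d_i\xi_i=-\langle \mathbf v(\mathbf a),\mathbf x\rangle. \qquad\blacksquare$$

*Corollary 1:* The continuous function $\mathrm{TV}(\mathbf u(t))$ decreases strictly until it reaches zero, at a finite time $t_f$. Thereafter, $\mathbf u(t)=\mathbf u(t_f)$.

*Proof:* Over a step, (2) and Proposition 1 give $\mathrm{TV}(\mathbf b)=\mathrm{TV}(\mathbf a)-\tau\|\mathbf v(\mathbf a)\|^2$. Proposition 1 also shows that $\mathbf v(\mathbf a)\ne\mathbf 0$ if $\mathrm{TV}(\mathbf a)>0$. Since TV is nonnegative, a nonconstant signal must reach another hitting time. After finitely many of these, the signal is constant and has zero velocity. ∎

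For $t\ge0$, let $M(\mathbf a,t)$ be the set of minimizers over $\mathbb R^N$ of

$$\mathcal E_{\mathbf a,t}(\mathbf x)=\|\mathbf a-\mathbf x\|^2+2t\,\mathrm{TV}(\mathbf x).$$

This set is nonempty, since $\mathcal E_{\mathbf a,t}$ is continuous and tends to infinity with $\|\mathbf x\|$.

*Proposition 2:* For every $\mathbf a$ and every $t\ge0$, we have $M(\mathbf a,t)\subseteq C(\mathbf a)$.

*Proof:* Let $\mathbf x$ be a minimizer, with $x_k<x_l$ and $|k-l|=1$. Raising $x_k$ by a small $\varepsilon>0$ does not increase TV: the term $|x_l-x_k|$ falls by $\varepsilon$, and the other term containing $x_k$, if there is one, rises by at most $\varepsilon$. If $x_k<a_k$, this move would strictly reduce $\|\mathbf a-\mathbf x\|$, contradicting minimality. Hence $a_k\le x_k$. Lowering $x_l$ shows in the same way that $x_l\le a_l$. Therefore $a_k<a_l$. ∎

We can now transfer the penalty into the data.

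*Proposition 3:* For every $t\ge0$, we have $M(\mathbf u^0,t)=\{\mathbf u(t)\}$.

*Proof:* Let a step of length $\tau$ carry $\mathbf a$ to $\mathbf b$, and let $\theta\ge\tau$. Expanding the squares gives

$$\mathcal E_{\mathbf b,\theta-\tau}(\mathbf x)-\mathcal E_{\mathbf a,\theta}(\mathbf x)=\|\mathbf b\|^2-\|\mathbf a\|^2-2\tau\big[\langle\mathbf v(\mathbf a),\mathbf x\rangle+\mathrm{TV}(\mathbf x)\big].$$

By Proposition 1, the two functionals differ by a constant on $C(\mathbf a)$. By Proposition 2 and the inclusion $C(\mathbf b)\subseteq C(\mathbf a)$, all minimizers of both lie in $C(\mathbf a)$. Hence

$$M(\mathbf a,\theta)=M(\mathbf b,\theta-\tau). \tag{3}$$

Cutting $[0,t]$ into steps and applying (3) to each yields

$$M(\mathbf u^0,t)=M(\mathbf u(t),0)=\{\mathbf u(t)\}.\qquad\blacksquare$$

In particular, no other signal can do as well as $\mathbf u(t)$ in both terms of the functional. For every $t\ge0$ and every $\mathbf x\ne\mathbf u(t)$,

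$$\mathrm{TV}(\mathbf x)>\mathrm{TV}(\mathbf u(t))\quad\text{or}\quad\|\mathbf u^0-\mathbf x\|>\|\mathbf u^0-\mathbf u(t)\|. \tag{4}$$

## V. Optimal Estimation in 1-D

Propositions 4–6 below are Propositions 5–7 of [13]. The data $\mathbf u^0\in\mathbb R^N$ are arbitrary. As in [13], arithmetic operations and comparisons on real numbers have unit cost.

### A. ML Estimation With a TV Constraint

Suppose that $\mathbf u^0$ is an unknown signal $\mathbf x$ plus white Gaussian noise, and that $\mathrm{TV}(\mathbf x)\le\nu$ for a known $\nu\ge0$. The likelihood is a strictly decreasing function of $\|\mathbf u^0-\mathbf x\|$, so the ML problem is

$$\text{minimize }\|\mathbf u^0-\mathbf x\|^2\quad\text{subject to }\mathrm{TV}(\mathbf x)\le\nu. \tag{5}$$

*Proposition 4:* Problem (5) has a unique solution. It is $\mathbf u^0$ if $\mathrm{TV}(\mathbf u^0)\le\nu$. Otherwise, it is $\mathbf u(t_\nu)$, where $t_\nu$ is the unique time in $[0,t_f]$ with $\mathrm{TV}(\mathbf u(t_\nu))=\nu$. It can be computed in $O(N\log N)$ time with $O(N)$ memory.

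*Proof of Proposition 4, Part 1—Optimality:* The case $\mathrm{TV}(\mathbf u^0)\le\nu$ is immediate. Otherwise, $t_\nu$ exists and is unique by Corollary 1. By (4), every feasible $\mathbf x\ne\mathbf u(t_\nu)$ is strictly farther from $\mathbf u^0$ than $\mathbf u(t_\nu)$ is.

*Proof of Proposition 4, Part 2—Computational Complexity:* Represent region $i$ of $\mathbf u(t)$ by the triple $(m_i,S_i,d_i)$, where $S_i$ is the sum of $\mathbf u^0$ over the region. Surviving edges keep their signs, and the numbers $d_i$ telescope. Consequently, merging regions adds their triples and leaves all other triples unchanged. Moreover,

$$m_i\,\mu_i(t)=S_i+t\,d_i. \tag{6}$$

Indeed, (6) holds at $t=0$, is preserved between hitting times by (1), and is preserved at a merge by addition. Proposition 1 now gives

$$\mathrm{TV}(\mathbf u(t))=P-tQ,\qquad P=-\sum_i\frac{S_id_i}{m_i},\qquad Q=\sum_i\frac{d_i^2}{m_i}. \tag{7}$$

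By (6), the values on the two sides of an edge are affine functions of $t$, and they differ at the current time. Let the *key* of the edge be the later time at which these functions agree, or $\infty$ if there is none. We store the keys in a binary heap, with a pointer from each edge to its entry. Inserting, deleting, or changing a key then costs $O(\log N)$, and reading the smallest key costs $O(1)$ [5].

1) **Initialize.** If $\mathrm{TV}(\mathbf u^0)\le\nu$, output $\mathbf u^0$ and stop. Otherwise, form a doubly linked list of the triples, the sums $P$ and $Q$, and the heap.
2) **Test.** Let $T$ be the smallest key. If $P-TQ\le\nu$, set $t_\nu=(P-\nu)/Q$, output $\mathbf u(t_\nu)$ using (6), and stop.
3) **Merge.** Remove all edges with key $T$ from the heap. For each in turn, replace the two adjacent triples by their sum, and update $P$ and $Q$. Then recompute the keys of the edges bounding the new regions, and return to Step 2.

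Whenever Step 2 begins, the current TV exceeds $\nu$. By Corollary 1, $Q>0$ and there is a next hitting time. That time is $T$, and the edges that vanish then are exactly those with key $T$. The algorithm therefore follows (1), including simultaneous merges, and by (7) it stops at $t_\nu$.

A pass through Step 3 that removes $r$ edges changes at most $2r$ other keys, so it costs $O(r\log N)$. At most $N-1$ edges are removed in all. Initialization costs $O(N\log N)$ and the output costs $O(N)$. The list and the heap occupy $O(N)$ memory. ∎

### B. Bouman–Sauer Problem

For $\lambda>0$, the 1-D restoration form of the problem in [16] is

$$\text{minimize }\|\mathbf u^0-\mathbf x\|^2+\lambda\,\mathrm{TV}(\mathbf x). \tag{8}$$

*Proposition 5:* The unique solution of (8) is $\mathbf u(\min\{\lambda/2,t_f\})$. It can be computed in $O(N\log N)$ time with $O(N)$ memory.

*Proof:* By Proposition 3, the unique solution is $\mathbf u(\lambda/2)$, which equals $\mathbf u(t_f)$ if $\lambda/2\ge t_f$. Run the algorithm without the tests involving $\nu$, stop when $T\ge\lambda/2$ or the heap is empty, and evaluate (6) at $t=\lambda/2$. ∎

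### C. Rudin–Osher–Fatemi Problem

For $\sigma\ge0$, the discrete 1-D form of the problem in [15] is

$$\text{minimize }\mathrm{TV}(\mathbf x)\quad\text{subject to }\|\mathbf u^0-\mathbf x\|^2\le\sigma^2. \tag{9}$$

Write $\alpha(t)=\|\mathbf u^0-\mathbf u(t)\|^2$.

*Proposition 6:* If $\sigma^2\ge\alpha(t_f)$, then $\mathbf u(t_f)$ solves (9). Otherwise, there is a unique time $t$ with $\alpha(t)=\sigma^2$, and $\mathbf u(t)$ is the unique solution. The computation takes $O(N\log N)$ arithmetic operations, at most one square root, and $O(N)$ memory.

*Proof:* In the first case, $\mathbf u(t_f)$ is feasible and has zero TV. For the second, let $t<t'\le t_f$. Corollary 1 and (4), with $\mathbf x=\mathbf u(t')$, give $\alpha(t')>\alpha(t)$. Since $\alpha$ is continuous and $\alpha(0)=0$, it equals $\sigma^2$ at exactly one time $t$. By (4), every other feasible signal has larger TV than $\mathbf u(t)$.

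For the computation, (6) gives

$$\alpha(t)=\|\mathbf u^0\|^2+\sum_i\big(m_i\mu_i^2-2S_i\mu_i\big)=\|\mathbf u^0\|^2-\sum_i\frac{S_i^2}{m_i}+t^2Q. \tag{10}$$

The last sum can be updated in constant time per removed edge. Run the algorithm without the tests involving $\nu$. If the heap is empty, output the constant signal. If $\alpha(T)\ge\sigma^2$, solve $\alpha(t)=\sigma^2$ using (10) and output $\mathbf u(t)$ using (6). ∎

## VI. Conclusions

The optimality of the 1-D SIDE is a consequence of the conservation law (3): evolving the data for a time $\tau$ compensates exactly for reducing the TV weight by $2\tau$. The three estimation problems correspond to three ways of choosing when to stop.

The proof also shows where the dimension matters. Proposition 2 holds because a sample has at most two neighbors, so moving it toward one of them cannot increase TV. This fails for a sample with three or more neighbors, and on general graphs the TV flow and TV regularization are known to differ [10].
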